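\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lo}{\mathcal{L}_0}
\newcommand{\Tex}{T_{\mathrm{ex}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ad}{\mathrm{Ad}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Relative Equilibria and the Cost of Exact Time Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider systems on compact manifolds that are invariant under a compact connected semisimple Lie group $G$ and have a relative equilibrium. It is first observed that controllability in time at most $T$ implies controllability at exact time $(r+1)T$, where $r$ is the least order of an element of the Weyl group without nonzero fixed vector.

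The main result is a matching lower bound. For every compact connected simple group $H$, the best factor valid for $G=H^m$ tends to $r+1$ as $m\to\infty$. For $H=SU(n)$ this limit is $n+1$, so that no factor is valid for all semisimple groups. The lower bound persists if $T$ is replaced by the time needed to steer any fixed number of copies of the system simultaneously.

The examples rest on a nonlinear version of a construction of Haight and Ruzsa, which is derived from a hat guessing strategy.
\end{abstract}

\section{Introduction.}

Two times are attached to a controllable system
$$
(\Sigma) \qquad\qquad\qquad \dot{x}=f(x,u)
$$
on a compact manifold $N$. The first one, $T(\Sigma)$, is the time within which every point can be steered to every other. The second one, $\Tex(\Sigma)$, is the time from which the duration of all these transfers can be prescribed (see Section \ref{Preliminaries} for the definitions).

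Jouan proved in \cite{Jouan10} that $T(\Sigma)$ is always finite, and that $\Tex(\Sigma)$ is finite in two cases: when the zero-time ideal has full rank somewhere, and when the system has an equilibrium. In the second case a trajectory can wait at the equilibrium, and his proof gives
\begin{equation}\label{two}
\Tex(\Sigma)\leq 2\,T(\Sigma).
\end{equation}
His starting point was the theorem of Jurdjevic and Sussmann \cite{JS72} that controllable right invariant systems on compact semisimple groups are exact time controllable. These systems need not have an equilibrium. They do have \textit{relative equilibria}, that is points where a vector field of the system is tangent to the orbit of the symmetry group. Our purpose is to find out how much of (\ref{two}) remains true under this weaker hypothesis.

\vskip 0.2cm

For a compact connected semisimple group $G$, let $r(G)$ be the least order of an element of the Weyl group that fixes no nonzero vector. For simple groups it equals $n$ in type $A_{n-1}$, $4$ in type $D_n$ with $n$ odd, $3$ in type $E_6$, and $2$ otherwise. Moreover $r(H^m)=r(H)$. The upper bound (Section \ref{upper}, Theorem \ref{upperbound}) is easy:

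\textit{If $(\Sigma)$ is controllable, is $G$-invariant and has a relative equilibrium, then $\Tex(\Sigma)\leq (r(G)+1)\,T(\Sigma)$.}

The trajectory waits $r(G)$ times on the orbit of the relative equilibrium, in such a way that the displacements cancel. This is the refocusing, or decoupling, method of quantum control, where it is also customary to count the conjugates needed to cancel a Hamiltonian (see \cite{VKL99} and \cite{WRJB02}).

This strategy looks wasteful. One could wait only once and undo the displacement afterwards, using many different sequences of transfers, in the hope that one of them has the right duration. The main result (Section \ref{lower}, Theorem \ref{main}) shows that in general no strategy does better than refocusing:

\textit{Let $H$ be a compact connected simple group, let $k\geq 1$ and $\varepsilon>0$. For all large $m$ there is an $H^m$-invariant system on a compact manifold, with a relative equilibrium, such that any $k$ transfers can be performed in a common time at most $1+\varepsilon$, whereas $\Tex(\Sigma)\geq r(H)+1$.}

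The same holds for the trivial group, with $r=1$, so that the factor $2$ of (\ref{two}) is optimal. If the equilibrium is replaced by the rank condition, then $\Tex(\Sigma)$ can be made arbitrarily large while $k$ transfers still take a common time at most $1+\varepsilon$ (Theorem \ref{copies}). The manifolds depend on the parameters, the number $m$ is very large, and the actions are free but not transitive. No optimality is claimed for a fixed nontrivial group or for right invariant systems.

The estimates of controllability times on compact groups and spheres in \cite{AC06}, \cite{GR18} and \cite{JLB23} are of another kind: they involve the size of the drift and diameters of quotient spaces. We know of no earlier comparison of the two times for systems with a relative equilibrium.

\vskip 0.2cm

The durations of the transfers in the examples come from a combinatorial statement (Section \ref{separation}, Theorem \ref{additive}):

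\textit{Let $\varphi$ be any real function of $\ell$ variables ranging over a finite set $\Gamma$. For large $m$ there is a map $\tau:\Gamma^m\to\R^m$ such that $\tau(x_1)+\dots+\tau(x_\ell)$ always agrees in at least one coordinate with $\varphi$ applied coordinatewise to $x_1,\dots,x_\ell$.}

For linear functions over cyclic groups, this is the mechanism of Ruzsa's proof \cite{Ruzsa16} of Haight's theorem \cite{Haight73} on sets of residues with all differences and few $\ell$-fold sums. Some quadratic expressions were handled by Mili\'cevi\'c \cite{Milicevic17}. We borrow from Ruzsa the induction on the number of distinct arguments. Our functions $\varphi$ arise from products in a noncommutative group and are not sums of functions of one variable. We separate the variables by iterating the hat guessing strategy of \cite{BHKL08} for complete bipartite graphs.

\vskip 0.2cm

Section \ref{Applications} deals with two classes of systems for which relative equilibria exist automatically.


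\section{Preliminaries}\label{Preliminaries}

The state space $N$ is a compact connected $\mathcal{C}^\infty$ manifold without boundary, the control set $\U$ is a subset of a Euclidean space, and $f$ is $\mathcal{C}^\infty$. The inputs are measurable and locally essentially bounded. We write $\A(x,t)$ and $\A(x,\leq t)$ for the sets reachable from $x$ at time $t$ and in time at most $t$, and we set
$$
\begin{array}{rcl}
T(\Sigma)&=&\inf\{t>0;\ \A(x,\leq t)=N \mbox{ for all } x\in N\},\\
\Tex(\Sigma)&=&\inf\{t>0;\ \A(x,t)=N \mbox{ for all } x\in N\}.
\end{array}
$$
Both sets of times are half-lines when they are not empty. Let $\Sigma^k$ be the system on $N^k$ made of $k$ copies of $(\Sigma)$ with independent inputs, and let $T_k(\Sigma)=T(\Sigma^k)$. Then
$$
T(\Sigma)=T_1(\Sigma)\leq T_2(\Sigma)\leq\dots\leq\Tex(\Sigma).
$$
The zero-time ideal $\Lo$ is the ideal generated by the fields $f(.,u)-f(.,v)$ in the Lie algebra of the system. We use Theorems 1 and 4 of \cite{Jouan10}: \textit{if $(\Sigma)$ is controllable then $T(\Sigma)<\infty$, and if in addition $\Lo$ has full rank at one point then $\Tex(\Sigma)<\infty$.}

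\vskip 0.2cm

Let $G$ be a compact connected Lie group, with Lie algebra $\mathfrak g$, acting smoothly on $N$ on the right. The system is \textit{$G$-invariant} if all the fields $f(.,u)$ are. An input that steers $x$ to $y$ then steers $xg$ to $yg$. A point $x_0$ is a \textit{relative equilibrium} if $f(x_0,u_0)$ is tangent to $x_0G$ for some $u_0\in\U$. In that case there is $X\in\mathfrak g$ such that, for every $g\in G$, the trajectory of $f(.,u_0)$ issued from $x_0g$ is
\begin{equation}\label{wait}
s\longmapsto x_0e^{sX}g.
\end{equation}

Assume $G$ semisimple, and let $W$ be its Weyl group, acting on the Lie algebra $\mathfrak t$ of a maximal torus. The integer $r(G)$ is the least $r\geq1$ such that
\begin{equation}\label{elliptic}
1+w+\dots+w^{r-1}=0 \quad\mbox{on } \mathfrak t
\end{equation}
for some $w\in W$. This relation means that $w^r=1$ and that $w$ fixes no nonzero vector. A Coxeter element fixes no nonzero vector, so $r(G)$ is finite (see \cite{Bourbaki68} for the facts on root systems used in this paper). Clearly $r(G^m)=r(G)$. The trivial group is regarded as semisimple, with $r=1$. A group is called \textit{simple} if its Lie algebra is.

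We denote by $c(G)$ the least constant such that $\Tex(\Sigma)\leq c(G)\,T(\Sigma)$ for all controllable $G$-invariant systems with a relative equilibrium, on all compact manifolds.

\vskip 0.2cm

An element $X$ of the Lie algebra of a compact connected group $H$ will be called \textit{$q$-rigid} if, for all $X_1,\dots,X_q\in\Ad(H)X$ and all real numbers $\mu_1,\dots,\mu_q$,
$$
\mu_1X_1+\dots+\mu_qX_q=0\quad\Longrightarrow\quad\mu_1+\dots+\mu_q=0.
$$
Every element is $0$-rigid.

Let $\TT=\R/\mathbb Z$. The group $\widehat H=H\times\TT$ is given the product of a bi-invariant Riemannian metric and of the usual metric of $\TT$. Its identity is denoted by $1$, and $z(s)$ stands for the central element $(e,s)$. When $e^X=e$ we also consider the circle subgroup
$$
S_X=\{(e^{-sX},s);\ s\in\TT\}\subset\widehat H.
$$
By bi-invariance, moving one factor of a product by some distance moves the product by the same distance.


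\section{The upper bound}\label{upper}

\begin{theorem}\label{upperbound}
Let $G$ be compact, connected and semisimple. Let $(\Sigma)$ be controllable and $G$-invariant, with a relative equilibrium. Then
$$
\Tex(\Sigma)\leq(r(G)+1)\,T(\Sigma)<\infty.
$$
\end{theorem}

The next lemma evaluates the constant for simple groups. The rigid elements it provides are the starting point of Section \ref{lower}.

\begin{lemma}\label{values}
Let $H$ be compact, connected and simple. Then $r(H)$ equals $n$ in type $A_{n-1}$, $4$ in type $D_n$ with $n$ odd, $3$ in type $E_6$, and $2$ in the other types. In each case there is an $(r(H)-1)$-rigid element $X$ with $e^X=e$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{values}}

If $X$ is $q$-rigid then $r(H)>q$, as is seen by applying (\ref{elliptic}) to a conjugate of $X$ in $\mathfrak t$. It is therefore enough to exhibit, for the announced value of $r$, an element $w$ satisfying (\ref{elliptic}) and an $(r-1)$-rigid element $X$ that generates a circle. A nonzero multiple of $X$ then has exponential $e$.

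\vskip 0.1cm

\textit{Types other than $A_{n-1}$ $(n\geq3)$, $D_n$ $(n$ odd$)$ and $E_6$.} These are exactly the types for which $-1\in W$. We take $w=-1$, and every nonzero $X$ is $1$-rigid.

\vskip 0.1cm

\textit{Type $A_{n-1}$.} We take for $w$ an $n$-cycle, and $X=i(I-nP)\in\mathfrak{su}(n)$, where $P$ is an orthogonal projector of rank one. Given $n-1$ conjugates of $P$, some nonzero vector is killed by all of them. The matrix $\sum\mu_jX_j$ multiplies this vector by $i\sum\mu_j$. Hence $X$ is $(n-1)$-rigid.

\vskip 0.1cm

\textit{Type $E_6$.} The root system contains $A_2\times A_2\times A_2$, and we take for $w$ the product of Coxeter elements of the three factors. Since $-1\notin W$, the elements of $\mathfrak t$ that are conjugate to their opposite form a finite union of proper subspaces. Choose $X$ outside this union, in the lattice $\{X\in\mathfrak t;\ e^X=e\}$. If $\mu_1X_1+\mu_2X_2=0$, then $\mu_2=\pm\mu_1$ because $X_1$ and $X_2$ have the same norm, and $\mu_2=\mu_1\neq0$ is excluded. Hence $X$ is $2$-rigid.

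\vskip 0.1cm

\textit{Type $D_n$, $n$ odd.} The map $w(x)=(x_2,-x_1,-x_3,\dots,-x_n)$ changes an even number of signs, has order $4$, and fixes no nonzero vector. Let $X\in\mathfrak{so}(2n)$ satisfy $X^2=-I$. As $n$ is odd, the complex structures $X$ and $-X$ define opposite orientations and are not conjugate. So $X$ is $2$-rigid, as in the previous case.

It remains to consider a relation $\mu_1X_1+\mu_2X_2=-\mu_3X_3$ with three nonzero coefficients. Squaring it gives $X_1X_2+X_2X_1=-2aI$ for some real $a$. The skew-symmetric matrix $Y=X_2-aX_1$ anticommutes with $X_1$ and satisfies $Y^2=(a^2-1)I$. If $Y\neq0$ then $a^2<1$, and $X_1$, $Y$ make $\R^{2n}$ a quaternionic vector space. This is impossible for odd $n$. Thus $X_2=\pm X_1$, hence $X_2=X_1$. In the same way $X_3=X_1$, and $\mu_1+\mu_2+\mu_3=0$.

\hfill $\Box$

\vskip 0.2cm

\noindent\textit{Proof of Theorem \ref{upperbound}}

Let $T$ be such that $\A(x,\leq T)=N$ for all $x$. Let $x_0$ and $X$ be as in (\ref{wait}), and choose $\mathfrak t$ containing $X$. Put $r=r(G)$, and let $h\in G$ represent an element $w$ satisfying (\ref{elliptic}).

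Some input steers $x_0$ to $x_0h$ in a time $t_1\leq T$. It also steers $x_0g$ to $x_0hg$ for all $g$. Starting from $x_0$, let us alternate $r$ periods (\ref{wait}) of the same length $s\geq0$ with $r-1$ uses of this input. At time $(r-1)t_1+rs$ we arrive at
$$
x_0\,(e^{sX}h)^{r-1}e^{sX}=x_0\,e^{s(X+wX+\dots+w^{r-1}X)}\,h^{r-1}=x_0h^{r-1}.
$$
Consequently $x_0h^{r-1}\in\A(x_0,t)$ for every $t\geq(r-1)T$. Any point $x$ can be steered to $x_0$, and $x_0h^{r-1}$ to any point $y$, in time at most $T$. Hence $y\in\A(x,t)$ for every $t\geq(r+1)T$.

\hfill $\Box$


\section{Separation of variables}\label{separation}

In this section $\Gamma$ is a nonempty finite set and $\ell\geq1$. If $M$ is a finite set and $x_i\in\Gamma^M$, the coordinate of $x_i$ of index $j\in M$ is written $x_{ij}$.

\begin{theorem}\label{additive}
Let $\varphi:\Gamma^\ell\to\R$. For every large enough finite set $M$ there is a map $\tau:\Gamma^M\to\R^M$ with the following property: for all $x_1,\dots,x_\ell\in\Gamma^M$ there exists $j\in M$ such that
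\begin{equation}\label{agree}
\tau(x_1)_j+\dots+\tau(x_\ell)_j=\varphi(x_{1j},\dots,x_{\ell j}).
\end{equation}
One map $\tau$ can serve for finitely many functions $\varphi$, with possibly different values of $\ell$, the index $j$ then depending also on $\varphi$.
\end{theorem}

We first allow a different map for each variable.

\begin{lemma}\label{hats}
Let $V$ be a real vector space and $\varphi:\Gamma^\ell\to V$. There exist a finite set $M$ and maps $\tau_1,\dots,\tau_\ell:\Gamma^M\to V^M$ such that, for all $x_1,\dots,x_\ell\in\Gamma^M$, some $j\in M$ satisfies
$$
\tau_1(x_1)_j+\dots+\tau_\ell(x_\ell)_j=\varphi(x_{1j},\dots,x_{\ell j}).
$$
\end{lemma}

\noindent\textit{Proof of Lemma \ref{hats}}

We begin with a function of two variables $\varphi:\Gamma_1\times\Gamma_2\to V$, where the finite sets $\Gamma_1$ and $\Gamma_2$ may differ. This step is the strategy of \cite{BHKL08}. Let $M_1=\{1,\dots,|\Gamma_1|\}$, let $M_2$ be the set of all maps from $\Gamma_2^{M_1}$ to $\Gamma_1$, and let $M=M_1\sqcup M_2$. For $x\in\Gamma_1^M$ put
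$$
\Lambda(x)=\{v\in\Gamma_2^{M_1};\ j(v)\neq x_j \mbox{ for all } j\in M_2\}.
$$
This set has fewer than $|\Gamma_1|$ elements, for otherwise some $j\in M_2$ would map it onto $\Gamma_1$. We can thus choose elements $v^j(x)\in\Gamma_2^{M_1}$, $j\in M_1$, among which all those of $\Lambda(x)$ occur. For $y\in\Gamma_2^M$ let $\bar y$ be the restriction of $y$ to $M_1$, and define
$$
\begin{array}{lll}
\tau_1(x)_j=\varphi(x_j,v^j(x)_j),\quad & \tau_2(y)_j=0 & \mbox{for } j\in M_1,\\
\tau_1(x)_j=0, & \tau_2(y)_j=\varphi(j(\bar y),y_j)\quad & \mbox{for } j\in M_2.
\end{array}
$$
If $\bar y\notin\Lambda(x)$, then $j(\bar y)=x_j$ for some $j\in M_2$. If $\bar y\in\Lambda(x)$, then $\bar y=v^j(x)$ for some $j\in M_1$. In both cases $\tau_1(x)_j+\tau_2(y)_j=\varphi(x_j,y_j)$.

\vskip 0.2cm

We now prove the lemma by induction on $\ell$, for all $\Gamma$ and $V$ at once. For $\ell=1$ one coordinate is enough. For $\ell\geq2$, the previous step with $\Gamma_1=\Gamma^{\ell-1}$ and $\Gamma_2=\Gamma$ provides a set $M'$ and two maps
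$$
\psi_1:(\Gamma^{M'})^{\ell-1}\to V^{M'},\qquad \psi_2:\Gamma^{M'}\to V^{M'}.
$$
Apply the induction hypothesis to $\psi_1$, with $\Gamma^{M'}$ and $V^{M'}$ in place of $\Gamma$ and $V$. It gives a set $M''$ and maps $\tau_1,\dots,\tau_{\ell-1}:\Gamma^M\to V^M$, where $M=M'\times M''$. Let $\tau_\ell$ act as $\psi_2$ on each slice $M'\times\{j''\}$.

Given $x_1,\dots,x_\ell\in\Gamma^M$, there is a slice on which $\tau_1(x_1)+\dots+\tau_{\ell-1}(x_{\ell-1})$ coincides with the value of $\psi_1$ at the restrictions of $x_1,\dots,x_{\ell-1}$. By the property of $\psi_1$ and $\psi_2$, this slice contains a suitable index $j$.

\hfill $\Box$

\vskip 0.2cm

\noindent\textit{Proof of Theorem \ref{additive}}

It suffices to find one set $M$ for one function $\varphi$. Indeed several functions can be treated on disjoint sets of coordinates, and $\tau$ can be extended by $0$ to any further coordinates.

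As in \cite{Ruzsa16} we construct, for $s=0,\dots,\ell$, a pair $(M,\tau)$ that works for the tuples $(x_1,\dots,x_\ell)$ having at most $s$ distinct entries. For $s=0$ there is no such tuple, and we take $M=\emptyset$, so that $\Gamma^M$ is a point.

Assume that $(M,\tau)$ works for $s-1$. Consider a tuple $v=(v_1,\dots,v_\ell)$ of elements of $\Gamma^M$ with exactly $s$ distinct entries $w_1,\dots,w_s$. Write $v_i=w_{\alpha(i)}$, and let $n_\alpha\geq1$ be the number of occurrences of $w_\alpha$. Lemma \ref{hats}, applied to the function
$$
(y_1,\dots,y_s)\longmapsto\varphi(y_{\alpha(1)},\dots,y_{\alpha(\ell)}),
$$
gives a set $M_v$ and maps $\tau^v_1,\dots,\tau^v_s$. Let $M^+$ be the disjoint union of $M$ and of all the sets $M_v$. For $x\in\Gamma^{M^+}$ define $\tau^+(x)|_M=\tau(x|_M)$ and
$$
\tau^+(x)|_{M_v}=\left\{\begin{array}{ll}
n_\alpha^{-1}\,\tau^v_\alpha(x|_{M_v}) & \mbox{if } x|_M=w_\alpha,\\
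0 & \mbox{if } x|_M \mbox{ is not an entry of } v.
\end{array}\right.
$$

Let $x_1,\dots,x_\ell\in\Gamma^{M^+}$ take at most $s$ distinct values, and let $v$ be the tuple of their restrictions to $M$. If $v$ has at most $s-1$ distinct entries, then (\ref{agree}) holds for some $j\in M$. If not, two of the $x_i$ are equal exactly when their restrictions are, and we can write $x_i=y_{\alpha(i)}$ with $y_\alpha\in\Gamma^{M^+}$. Then
$$
\sum_{i=1}^{\ell}\tau^+(x_i)|_{M_v}=\sum_{\alpha=1}^{s}\tau^v_\alpha(y_\alpha|_{M_v}),
$$
and (\ref{agree}) holds for some $j\in M_v$.

\hfill $\Box$


\section{The lower bound}\label{lower}

\begin{theorem}\label{main}
Let $H$ be a compact connected Lie group, either simple or trivial. Let $k\geq1$, $d\geq3$ and $\varepsilon>0$. For every large enough $m$ there exist a closed connected $d$-dimensional manifold $F$ and a control affine system $(\Sigma)$ on $N=F\times H^m$, with compact convex control set, such that
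\begin{enumerate}
\item $(\Sigma)$ is invariant under the right translations of $H^m$ and has a relative equilibrium, and $\Lo$ has full rank at some point;
\item $T_k(\Sigma)\leq1+\varepsilon$ and $\Tex(\Sigma)\geq r(H)+1$.
\end{enumerate}
Consequently $\displaystyle\lim_{m\to\infty}c(H^m)=r(H)+1$.
\end{theorem}

The proof relies on two lemmas about products in the groups $\widehat H$ and $\widehat{H^m}$. The factor $\TT$ will play the role of a clock, and the circles $S_X$ will describe the effect of a stay at the relative equilibrium. In both lemmas $H$ is a compact connected group, and $X$ is a $q$-rigid element with $e^X=e$.

\begin{lemma}\label{onefactor}
There is $\delta_0>0$ with the following property. For all $c_0,\dots,c_q\in\widehat H$ there exists $\varphi\in\R$ such that the set
$$
z(\varphi)\,c_0\,S_X\,c_1\,S_X\cdots S_X\,c_q
$$
is at distance at least $\delta_0$ from $1$.
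\end{lemma}

\begin{lemma}\label{gates}
Let $k,L\geq1$, let $m$ be large enough, and let $G=H^m$. There exist $\Xi\in\mathfrak g$ with $e^\Xi=e$, a set $\B\subset\widehat G$ and $\delta>0$ such that

(a) for all $\gamma^1,\dots,\gamma^k\in\widehat G$ there is $s\in\TT$ for which $z(s)\gamma^1,\dots,z(s)\gamma^k$ all belong to $\B$;

(b) every product, in any order, of at least one and at most $L$ elements of $\B$ and of at most $q$ elements of $S_\Xi$ is at distance at least $\delta$ from $1$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{onefactor}}

Let $\mathcal W=c_0S_Xc_1\cdots S_Xc_q$, a compact set. We claim that it meets $z(\TT)$ in finitely many points. This is clear for $q=0$. For $q\geq1$ write $c_i=(h_i,\theta_i)$, and define $\Psi:\TT^q\to H$ by
$$
\Psi(s_1,\dots,s_q)=h_0\,e^{-s_1X}h_1\cdots e^{-s_qX}h_q.
$$
The points of $\mathcal W\cap z(\TT)$ are the $z(\sum\theta_i+\sum s_i)$ with $s\in\Psi^{-1}(e)$.

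In a faithful representation of $H$ the entries of $\Psi$ are trigonometric polynomials. So $\Psi^{-1}(e)$ is a real algebraic set, and is therefore a finite union of connected smooth submanifolds (\cite{BCR98}, Section 2.9). After a right translation, the differential of $\Psi$ at any point has the form $\mu\mapsto-\sum\mu_iX_i$ with $X_i\in\Ad(H)X$. By rigidity $\sum\mu_i=0$ on its kernel. Hence $\sum s_i$ is constant on each of these submanifolds, which proves the claim.

It follows that $\max_{\varphi}\dist(1,z(\varphi)\mathcal W)$ is positive. By bi-invariance it depends continuously on $(c_0,\dots,c_q)$, and we let $\delta_0$ be its minimum over the compact set $\widehat H^{q+1}$.

\hfill $\Box$

\vskip 0.2cm

\noindent\textit{Proof of Lemma \ref{gates}}

Fix an integer $\rho\geq\max(2,4L/\delta_0)$. Let $\Gamma\subset\widehat H^k$ be a finite set such that every element of $\widehat H^k$ is, in each component, within $1/\rho$ of some $y=(y^1,\dots,y^k)\in\Gamma$.

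Call \textit{pattern} the data of an integer $1\leq\ell\leq L$, of indices $a_1,\dots,a_\ell$ in $\{1,\dots,k\}$, and of $q$ places among $\ell+q$. Given a pattern and $y_1,\dots,y_\ell\in\Gamma$, let $\mathcal W(y_1,\dots,y_\ell)\subset\widehat H$ be the product of $\ell+q$ factors having $S_X$ at the chosen places and $y_1^{a_1},\dots,y_\ell^{a_\ell}$, in this order, at the others. By Lemma \ref{onefactor} we can attach to each pattern a function $\varphi:\Gamma^\ell\to\R$ such that
\begin{equation}\label{far}
\dist\bigl(1,\ z(\varphi(y_1,\dots,y_\ell))\,\mathcal W(y_1,\dots,y_\ell)\bigr)\geq\delta_0 .
\end{equation}
There are finitely many patterns. For large $m$, Theorem \ref{additive} gives one map $\tau:\Gamma^m\to\R^m$ for all these functions.

Let $\Xi=(X,\rho X,\dots,\rho^{m-1}X)$. For $j=1,\dots,m$ the homomorphism
$$
\pi_j:\widehat G\to\widehat H,\qquad \pi_j(g_1,\dots,g_m,\theta)=(g_j,\rho^{j-1}\theta)
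$$
maps $S_\Xi$ into $S_X$.

For each $\gamma=(\gamma^1,\dots,\gamma^k)\in\widehat G^k$ we make two choices. We first choose $x(\gamma)\in\Gamma^m$ such that $x(\gamma)_j^a$ is within $1/\rho$ of $\pi_j(\gamma^a)$ for all $j$ and $a$. We then choose $s(\gamma)\in\TT$ such that $\rho^{j-1}s(\gamma)$ is within $1/\rho$ of $\tau(x(\gamma))_j$ modulo $1$ for all $j$. This is done by prescribing the first $m$ digits of $s(\gamma)$ in base $\rho$. The set
$$
\B=\{z(s(\gamma))\,\gamma^a;\ \gamma\in\widehat G^k,\ 1\leq a\leq k\}
$$
satisfies (a).

Let $\Pi$ be a product as in (b). Since $1\in S_\Xi$ we may assume that it has exactly $q$ factors from $S_\Xi$. The other factors are of the form $z(s(\gamma_i))\gamma_i^{a_i}$, $i=1,\dots,\ell$. This defines a pattern, hence a function $\varphi$. Put $x_i=x(\gamma_i)$ and let $j$ satisfy (\ref{agree}). The image under $\pi_j$ of $z(s(\gamma_i))\gamma_i^{a_i}$ is within $2/\rho$ of $z(\tau(x_i)_j)\,x_{ij}^{a_i}$. As $z(\TT)$ is central, $\pi_j(\Pi)$ is within $2L/\rho\leq\delta_0/2$ of the set
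$$
z(\varphi(x_{1j},\dots,x_{\ell j}))\,\mathcal W(x_{1j},\dots,x_{\ell j}).
$$
By (\ref{far}) we get $\dist(1,\pi_j(\Pi))\geq\delta_0/2$. The maps $\pi_1,\dots,\pi_m$ being continuous at $1$, this proves (b) for some $\delta>0$.

\hfill $\Box$

\vskip 0.2cm

\noindent\textit{Proof of Theorem \ref{main}}

Let $q=r(H)-1$ and let $X$ be given by Lemma \ref{values} ($X=0$ if $H$ is trivial). We may assume $\varepsilon<1$. Set
$$
t_*=q+2,\qquad \eta=\varepsilon/9,\qquad L=\lceil 2t_*/\eta\rceil,
$$
and let $G=H^m$, $\Xi$, $\B$ and $\delta$ be as in Lemma \ref{gates}. Put $\nu=\delta/t_*$, and choose a finite set $B\subset\B$ such that every element of $\B$ is within $\nu\eta$ of $B$.

The manifold will have a central region, a short one-way handle for each $b\in B$, and two dead ends which are slow to enter and quick to leave. The relative equilibrium will lie at the bottom of one of them.

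\vskip 0.2cm

\noindent\textit{Step 1: the manifold.}
Let $P$ be the sphere $S^{d-1}$ deprived of $2|B|+2$ open balls with disjoint closures, and let $o$ be an interior point of $P$. We attach to $P$ cylinders $C_i=[-1,2]\times S^{d-2}$, $i\in B\sqcup\{0,*\}$, with coordinates $(\lambda,\sigma)$. For $b\in B$ both ends of $C_b$ are glued to $P$. The cylinders $C_0$ and $C_*$ are glued along $\lambda=-1$, and the other end of $C_*$ is closed by a ball $D$. We obtain a compact connected manifold $Q$ whose boundary is the end $\lambda=2$ of $C_0$. The subsets $K_i=\{0\leq\lambda\leq1\}$ of the $C_i$ will be called the \textit{zones}.

Let $F$ be $Q\times\TT$ with each circle $\{p\}\times\TT$, $p\in\partial Q$, collapsed to a point. Over the part $\{\lambda>1\}$ of $C_0$ we use the coordinates $(\zeta,\sigma)$, where $\theta\in\TT$ and
$$
\zeta=(2-\lambda)e^{2\pi i\theta}\in\mathbb C,\qquad|\zeta|<1.
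$$
They make $F$ a closed smooth manifold. On $N=F\times G$ the right translations of $G$ commute with the smooth action of $\TT$ given by
$$
\Phi_s(p,\theta,g)=(p,\theta+s,e^{s\Xi}g).
$$
Let $Z$ be the vector field that generates $\Phi$. Over $Q\setminus\partial Q$ we also use the coordinates $(p,\gamma)$, where
\begin{equation}\label{gamma}
\gamma=(e^{-\theta\Xi}g,\theta)\in\widehat G.
\end{equation}
In these coordinates $h\in G$ and $\Phi_s$ multiply $\gamma$ on the right by $(h,0)$ and by $z(s)$.

\vskip 0.2cm

\noindent\textit{Step 2: vector fields on $Q$.}
Let $Q'$ be $Q$ without the part $\{\lambda>3/2\}$ of $C_0$. We need finitely many vector fields $V_j$ on $Q$, vanishing near $\partial Q$, such that
\begin{equation}\label{speed}
0\leq d\lambda(V_j)\leq1/\eta\ \mbox{ on } K_b\ (b\in B),\qquad d\lambda(V_j)\leq1\ \mbox{ on } K_0\cup K_*,
\end{equation}
and such that, by following them forward one after another, one can go
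\begin{enumerate}
\item[(i)] from any point of $Q'$ to $o$ in time at most $2\eta$;
\item[(ii)] from $o$ to any point of $Q'$ in time at most $1+\eta$;
\item[(iii)] for each $b\in B$, from $o$ to $o$ in time at most $2\eta$, crossing $K_b$ once and meeting no other zone.
\end{enumerate}
To construct them, let $K_i'$ be the part $\{-\eta/4\leq\lambda\leq1+\eta/4\}$ of $C_i$, and let $R>0$. We take fields with compact support in $\{-1<\lambda<2\}\subset C_i$ that are equal on $K_i'$ to $\eta^{-1}\partial_\lambda$ if $i\in B$, and to $\partial_\lambda$ and $-R\partial_\lambda$ (two fields) if $i\in\{0,*\}$. We add the fields $\pm RV$, where $V$ runs over a finite family that vanishes near the zones and near $\partial Q$, and spans the tangent space at each point of the closure of $Q'\setminus\bigcup K_i'$. Then (\ref{speed}) holds.

This closure has three compact connected components. By the inverse function theorem and compactness, the fields $\pm RV$ join any two points of the same component in time $O(1/R)$, without meeting the zones. The forward crossing of $K_b'$ takes less than $3\eta/2$. The crossings of $K_0'$ and $K_*'$ take $1+\eta/2$ forward and $O(1/R)$ backward. So (i), (ii) and (iii) hold for $R$ large.

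\vskip 0.2cm

\noindent\textit{Step 3: the system.}
For $b\in B$ choose $\xi_b$ in the Lie algebra $\widehat{\mathfrak g}$ of $\widehat G$ with $\exp\xi_b=b$. Let $\beta$ be a smooth function of integral $1$ with compact support in $]1/2,1[$. Let $\Omega$ be the $\widehat{\mathfrak g}$-valued $1$-form on $Q$ equal to $\beta(\lambda)\,d\lambda\;\xi_b$ on each $K_b$ and to zero elsewhere. Let $\chi:Q\to[0,1]$ be smooth, supported in the interior of $P$, with $\chi(o)=1$. Let $\chi_0$ be a smooth function equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,1]$.

We define two controlled vector fields on $N$. The first one is
\begin{equation}\label{first}
\dot p=\sum_ju_jV_j(p),\qquad
\dot\gamma=\Bigl(\sum_ju_j\,\Omega(V_j(p))+\chi(p)\,v\Bigr)\gamma,
\end{equation}
where $u_j\geq0$, $\sum u_j\leq1$, and $v\in\widehat{\mathfrak g}$, $|v|\leq\nu$. It vanishes for $p$ near $\partial Q$ and thus extends smoothly to $N$. The second one is
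\begin{equation}\label{second}
\dot\zeta=\chi_0(|\zeta|)\,u',\qquad\dot\sigma=0,\qquad\dot g=0,
\end{equation}
where $u'\in\mathbb C$, $|u'|\leq1/\eta$. It is extended by zero outside $\{|\zeta|<1\}$. Let $f_0$ be the sum of (\ref{first}) and (\ref{second}), and consider the systems
$$
(\Sigma_0)\quad\dot x=f_0(x,u,v,u'),\qquad\qquad
(\Sigma)\quad\dot x=\eta^{-1}Z(x)+f_0(x,u,v,u').
$$
They are control affine and $G$-invariant, and their control set is compact and convex. At the points where $\zeta=0$ the field $Z$ is tangent to the $G$-orbit, so these points are relative equilibria of $(\Sigma)$. Over $o$ the values of $f_0$ span the tangent space, so $\Lo$ has full rank there.

Denote by $\A_0$ the reachable sets of $(\Sigma_0)$. The zero control is allowed, hence $\A_0(x,t)=\A_0(x,\leq t)$. The map $\Phi_s$ preserves (\ref{first}), and acts on (\ref{second}) by a rotation of $u'$. It follows that $\Phi_s$ maps trajectories of $(\Sigma_0)$ to trajectories of $(\Sigma_0)$, and that $x(t)$ is a trajectory of $(\Sigma_0)$ if and only if $\Phi_{t/\eta}(x(t))$ is one of $(\Sigma)$. Therefore
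\begin{equation}\label{rotating}
\A(x,t)=\Phi_{t/\eta}\bigl(\A_0(x,\leq t)\bigr).
\end{equation}

\vskip 0.2cm

\noindent\textit{Step 4: the bound on $T_k(\Sigma)$.}
Let $x_a,y_a\in N$ for $a=1,\dots,k$. We work with $(\Sigma_0)$. A point that is not over $Q'$ satisfies $|\zeta|<1/2$. By (\ref{second}) it can be steered to a point over $Q'$, and reached from such a point, in time at most $\eta$. Using (i) and (ii) we find $\gamma_a,\gamma_a'\in\widehat G$ such that
$$
(o,\gamma_a)\in\A_0(x_a,\leq3\eta),\qquad y_a\in\A_0((o,\gamma_a'),\leq1+2\eta).
$$
By Lemma \ref{gates} (a) there is one $s\in\TT$ such that $z(s)\gamma_a'\gamma_a^{-1}\in\B$ for all $a$. Each of these elements can be written $\exp(\eta v_a)\,b_a$ with $b_a\in B$ and $|v_a|\leq\nu$.

The loop (iii) through $K_{b_a}$, followed with $v=0$, steers $(o,\gamma_a)$ to $(o,b_a\gamma_a)$. The control $v=v_a$, applied alone during the time $\eta$, then leads to
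$$
(o,z(s)\gamma_a')=\Phi_s(o,\gamma_a').
$$
From there we reach $\Phi_s(y_a)$. Altogether $\Phi_s(y_a)\in\A_0(x_a,\leq1+8\eta)$ for all $a$.

Choose $t\in[1+8\eta,1+9\eta]$ such that $s+t/\eta=0$ in $\TT$. By (\ref{rotating}) we have $y_a\in\A(x_a,t)$ for all $a$. Thus $T_k(\Sigma)\leq1+\varepsilon$.

\vskip 0.2cm

\noindent\textit{Step 5: the bound on $\Tex(\Sigma)$.}
Let $p_0$ be a point of one of the zones $K_b$ with $\lambda=1/2$, and let $p_1\in D$. In the coordinates $(p,\gamma)$ put $x=(p_0,1)$ and $y=(p_1,1)$. By (\ref{rotating}) it is enough to show that no trajectory of $(\Sigma_0)$ goes from $x$ to $y$ in a time $t<t_*$. Suppose that there is one, and let $p(\cdot)$ be its projection on $Q$.

Call \textit{visit} a maximal time interval during which $p$ lies in the part $\{\lambda>0\}$ of $C_0$, provided that $p$ enters $\{\lambda>1\}$ during this interval. By (\ref{speed}) each visit lasts at least $1$. The trajectory must also spend a time at least $1$ in $K_*$ in order to reach $D$. Since $t<q+2$, there are at most $q$ visits. During a visit $\Omega$ and $\chi$ vanish, so neither (\ref{first}) nor (\ref{second}) changes $g$. By (\ref{gamma}), the effect of a visit is to multiply $\gamma$ on the left by an element of $S_\Xi$.

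Outside the visits the field (\ref{second}) vanishes, and
$$
\dot\gamma=\bigl(\Omega(\dot p)+\chi(p)v\bigr)\gamma.
$$
Let $\tilde\gamma$ start from $1$, solve $\dot{\tilde\gamma}=\Omega(\dot p)\tilde\gamma$ outside the visits, and be multiplied at each visit by the same element of $S_\Xi$ as $\gamma$. Then $\tilde\gamma^{-1}\gamma$ takes the same value at both ends of a visit, and has speed at most $\nu$ outside the visits. As $\gamma(t)=1$, we obtain
\begin{equation}\label{close}
\dist(1,\tilde\gamma(t))\leq\nu t<\delta.
\end{equation}

Now call \textit{passage} a maximal time interval during which $p$ lies in the interior of a zone $K_b$, $b\in B$. By (\ref{speed}) the coordinate $\lambda$ is nondecreasing during a passage. The first passage therefore goes from $\lambda=1/2$ to $\lambda=1$, and any other one from $\lambda=0$ to $\lambda=1$. Each of them lasts at least $\eta/2$, so their number is between $1$ and $L$. A passage in $K_b$ multiplies $\tilde\gamma$ on the left by $\exp\xi_b=b$. Outside the passages and the visits the derivative of $\tilde\gamma$ is zero.

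Hence $\tilde\gamma(t)$ is a product of the kind considered in Lemma \ref{gates} (b), which contradicts (\ref{close}). This shows that $\Tex(\Sigma)\geq t_*=r(H)+1$.

\vskip 0.2cm

Together with Theorem \ref{upperbound}, these bounds give
$$
\frac{r(H)+1}{1+\varepsilon}\leq c(H^m)\leq r(H)+1
$$
for all large $m$, and the last assertion follows.

\hfill $\Box$

\vskip 0.2cm

\noindent{\bf Remark.} The equality $t_*=q+2$ served only to count the visits. Let us take $H$ trivial and $q=0$, give $t_*$ any positive value, and leave out the cylinder $C_0$, the corresponding hole of $P$ and the field (\ref{second}). Then $Q=Q'$ is closed, $N=Q\times\TT$, and there is no visit at all. The rest of the proof is unchanged, and $\Tex(\Sigma)$ is finite by the rank condition. This gives:

\begin{theorem}\label{copies}
Let $k\geq1$, $d\geq3$, $\varepsilon>0$ and $t_*>0$. There exists a system on a closed connected $d$-dimensional manifold such that $\Lo$ has full rank at some point and
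$$
T_k(\Sigma)\leq1+\varepsilon,\qquad t_*\leq\Tex(\Sigma)<\infty.
$$
\end{theorem}

For the trivial group, Lemma \ref{gates} is essentially a form of Haight's theorem. The latter was used in a similar spirit in \cite{AHLNVW15}, to build digraphs without short cycles in which any $k$ vertices are dominated by a common one.


\section{Applications}\label{Applications}

\subsection{Principal bundles}

It is noticed in \cite{Jouan10} that on an even-dimensional sphere the equilibrium is supplied by the topology. Relative equilibria can be obtained in the same way.

\begin{theorem}\label{bundles}
Let $G$ be compact, connected and semisimple, and let $N$ be a principal $G$-bundle over a closed connected manifold of nonzero Euler characteristic. Every controllable $G$-invariant system on $N$ satisfies
$$
\Tex(\Sigma)\leq(r(G)+1)\,T(\Sigma).
$$
If $H$ is compact, connected, and simple or trivial, then no constant smaller than $r(H)+1$ is valid for all the groups $G=H^m$, even for trivial bundles over $4$-manifolds of Euler characteristic $2$.
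\end{theorem}

\noindent\textit{Proof of Theorem \ref{bundles}}

An invariant vector field projects to a vector field on the base, which has a zero. The points above this zero are relative equilibria, and Theorem \ref{upperbound} applies.

The manifold $F$ built for Theorem \ref{main} is the union of a product by $\TT$ and of the product of a disc by $S^{d-2}$, glued along $\TT\times S^{d-2}$. Its Euler characteristic is thus the one of $S^{d-2}$, which is $2$ for $d=4$.

\hfill $\Box$

\vskip 0.2cm

For instance a controllable system on $S^7$ that is invariant under the group $SU(2)$ of the Hopf fibration $S^7\to S^4$ satisfies $\Tex(\Sigma)\leq3\,T(\Sigma)$, whatever the rank of its Lie algebra.

\subsection{Right invariant systems}

If $N=G$ and the system is right invariant, every point is a relative equilibrium. For semisimple $G$, Theorem \ref{upperbound} therefore contains the exact time controllability theorem of \cite{JS72}, as well as (\ref{two}), which is the case of the trivial group acting on an arbitrary $N$.

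Right invariant systems also show that Theorem \ref{upperbound} extends to no other compact connected group. If $G$ is not semisimple, there is a surjective homomorphism $\kappa:G\to\TT$. Consider $\dot g=ug$, with $u$ in the affine hyperplane $\{d\kappa=1\}$ of $\mathfrak g$. A right invariant system on a compact connected group is controllable when its vector fields generate the Lie algebra \cite{JS72}, and this is the case here. But $\kappa(g(t))=\kappa(g(0))+t$ along every trajectory, so $\Tex(\Sigma)=\infty$. Thus, for a compact connected group $G$, the constant $c(G)$ is finite if and only if $G$ is semisimple, and by Theorem \ref{main} it is not bounded over these groups.


\end{document}
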